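# A universal error density for full robustness to outliers in tame transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian models that fully reject outliers have been built one at a time: an unknown scale calls for a logarithm in the tail of the error density, and an unknown power calls for an iterated logarithm. We ask whether one density can serve for all parameters. The answer is yes for tame transformation models on the real line, meaning those definable from the exponential and restricted analytic functions. With one explicit density, built on the super-logarithm, the effect of an outlier on the posterior odds of any two parameter values vanishes, at a rate that no proper density can improve. No tame density achieves rejection in all these models. For every proper tame prior and almost all values of the other observations, a single outlier is rejected in total variation. So are several outliers of sufficiently different magnitudes, and in general some such restriction is necessary. In location-scale models with unknown shape parameters, outliers that stay apart are rejected under a majority rule and a moment condition on the shape prior. This covers the Yeo–Johnson family, logarithm included.

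**Key words:** Bayesian inference, Outlier, Heavy-tailed modeling, Transformation model, Shape parameter, Super-logarithm, O-minimality.

## 1 Introduction

The tails needed to reject an outlier depend on which parameters are unknown. Polynomial tails suffice for a location (Dawid, 1973; O'Hagan, 1979), but they leave a trace on a scale (Andrade and O'Hagan, 2011). Desgagné (ms., 2013, 2015) removed this trace with tails such as $|z|^{-1}(\log|z|)^{-\alpha}$, all shape parameters being known. Gagnon, Desgagné and Bédard (2020) and Hamura, Irie and Sugasawa (2022) treated linear regression. The work closest to ours is Hamura, Onizuka, Hashimoto and Sugasawa (2025). They allow unknown shapes in a generalized gamma model, and show that a second logarithm is then needed and is enough. Robustness can also be obtained by adding a mixture component free of the parameters (Hamura, Irie and Sugasawa, 2023), but the data are then no longer transformed errors with a fixed law.

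Desgagné (ms.) passes from exponentially varying to L-exponentially varying functions by substituting $\log z$ for $z$, and this takes him from location to scale. The substitution can be repeated. Does the process end? In other words, is there one proper error density that is fully robust however the parameters act on the data? Letting the number of logarithms grow does not supply one, since the resulting laws degenerate (Hamura, Irie and Sugasawa, 2020, Theorem 3).

We show that such a density exists for tame models. It also forgets an outlier at the best possible rate in each of them, so universality has no first-order cost in this rate. Section 2 constructs the density, and Section 3 describes the models. The three theorems are stated in Section 4 and proved in Section 5. Section 6 applies them to a five-parameter family.

## 2 Tame functions and super-logarithmic tails

We write $\log_p$ and $\exp_p$ for $p$-fold iterates. We put $\ell(z)=\operatorname{sign}(z)\log(1+|z|)$, with iterates $\ell_p$. The notation $u\asymp v$ means that $v/C\le u\le Cv$, and constants $C$ may change from line to line.

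**Definition 1.** *A set or function is tame if it is first-order definable in $\mathbb R_{\rm an,exp}$, the real field with $\exp$ and all restricted analytic functions. (These are the functions analytic near a cube $[-1,1]^j$, set to 0 outside it.) It is subanalytic if it is definable without $\exp$.*

Any finite formula in arithmetic operations, real powers, $\exp$, $\log$ and case distinctions is tame. Inverses, derivatives, limits and suprema of tame functions are tame. We use four known facts.

**F1.** Both structures are o-minimal (van den Dries and Miller, 1994; van den Dries, 1998). Thus a definable function of one variable is monotone, and as smooth as required, between finitely many points. In a definable family, these points are bounded in number and depend definably on the parameters. A definable function of several variables is continuous outside a closed definable set with empty interior. Definable maps do not increase dimension.

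**F2.** A subanalytic function of one variable grows at most polynomially (van den Dries, 1986).

**F3.** A tame function is given on finitely many pieces by terms built from the variables, ring operations, restricted analytic functions, $\exp$ and $\log$, where $\log u=0$ for $u\le0$ (van den Dries, Macintyre and Marker, 1994, Section 4).

**F4.** If $h$ is tame and $h(z)\to\infty$, then $\log_ph(z)\sim\log_{p'}z$ for some $p,p'\ge0$. The integer $s=p-p'$ is the *level* of $h$ (Rosenlicht, 1987). Marker and Miller (1997) prove this in every structure elementarily equivalent to $\mathbb R_{\rm an,exp}$. By the compactness theorem, finitely many pairs $(p,p')$ therefore suffice for a whole tame family.

By F1, a ratio of tame derivatives always has a limit in $[-\infty,\infty]$ at infinity, so l'Hôpital's rule can be used in both directions. Also, a tame property of $(\theta,z)$ that holds for all large $z$ holds beyond a tame threshold depending on $\theta$.

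**Definition 2.** *The super-logarithm is defined by $A(z)=z$ on $[0,1]$ and $A(z)=1+A(\log z)$ for $z>1$. Put $a=A'$, $Q(u)=(e+u)^{-1}\log^{-2}(e+u)$, and*
$$f_*(z)=\tfrac12\,a(|z|)\,Q(A(|z|)).$$
*Throughout, $f$ is any continuous, positive, symmetric density that equals a constant multiple of $f_*$ outside a bounded interval.*

The function $a$ is continuous and non-increasing. For $z>1$,
$$a(z)=\frac{a(\log z)}{z}=\frac1{z\,\log z\,\log_2z\cdots},$$
where the product runs over the iterates that exceed 1. Its base-2 analogue is the universal prior of Rissanen (1983). Since $\int_0^\infty Q=1$, the function $f_*$ is a proper density, non-increasing in $|z|$. We have $f\asymp f_*$, and $f$ may be chosen normal in the center.

**Proposition 1.** *For $z,u,\Delta\ge0$ and $0\le t\le u+\Delta$,*
$$f_*(u)\le C(1+\Delta)^2f_*(t),\tag{1}$$
$$(1+z)f_*(z)\asymp f_*(\ell(z)).\tag{2}$$

*Proof.* Let $b=-a'/a$, which exists outside a discrete set. Then $b=0$ on $(0,1)$, and $b(z)=(1+b(\log z))/z$ for $z>1$. Induction on the intervals $(1,e),(e,e^e),\dots$ gives $0\le b\le\min(1,2/z)$. Hence $zb(z)\to1$.

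Since $Q'/Q$ is bounded and $za(z)\to0$, we get $-zf_*'/f_*\to1$. So $(1+z)^2f_*(z)$ is eventually increasing, and (1) follows. Finally,
$$zf_*(z)/f_*(\log z)=Q(A(z))/Q(A(z)-1)\to1,$$
which together with (1) gives (2). □

For an increasing function $h$, define
$$R_h(z)=\frac{h'(z)f(h(z))}{f(z)}.$$
We write $\tilde R_h$ when another density $\tilde f$ replaces $f$. This is the ratio in Ermakoff's convergence test (Knopp, 1951).

**Proposition 2.** *Let $h(\theta,z)$ be tame, with $h(\theta,z)\to\infty$ as $z\to\infty$ for every $\theta$. Then $R_{h(\theta,\cdot)}(z)\to1$ for every $\theta$. There is a tame function $\rho\ge0$ such that $R_{h(\theta,\cdot)}(z)\le2$ for $z\ge\rho(\theta)$.*

*Proof.* Fix $\theta$, take $(p,p')$ from F4, and write
$$t=\log_{p'+2}z,\qquad \log_{p+2}h(z)=t+\varepsilon(t).$$
Since $\log_{p+1}h=e^t+o(1)$, we have $\varepsilon=o(e^{-t})$. By l'Hôpital's rule, $\varepsilon'=o(e^{-t})$ as well. Moreover,
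$$A(z)=p'+2+A(t),\qquad A(h(z))=p+2+A(t+\varepsilon).$$
Use the bounds $a(t)\le1/t$ and $b(t)\le2/t$, and the Lipschitz continuity of $\log Q$. Whenever $t$ is large and $|\varepsilon|\le1$, they give $A(h(z))-A(z)=s+O(|\varepsilon|/t)$ and
$$R_h(z)=(1+\varepsilon'(t))\Big(1+O\big(|\varepsilon(t)|/t\big)\Big)\frac{Q(A(z)+s)}{Q(A(z))},\tag{3}$$
with constants independent of $\theta$. Thus $R_h\to1$.

Only finitely many pairs $(p,p')$ are needed. So there is a constant $t_0$ such that $R_h\le2$ whenever $t\ge t_0$ and $|\varepsilon|,|\varepsilon'|\le e^{-t}$. These conditions are tame and hold for all large $z$, which gives $\rho$. □

Conjugating by exponentials in this way resembles the Muller–Tsuboi device for flattening diffeomorphisms at a fixed point (Tsuboi, 1984). Taking $h(z)=z^\nu$ shows that $zf(z)\in L_{0,0,1}(\infty)$. So $f$ belongs to the borderline case of Proposition 1 in Desgagné (ms.).

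## 3 Context

i) Given $\theta\in\Theta\subset\mathbb R^d$, the variables $X_1,\dots,X_n$ are independent, and each $h_i(\theta,X_i)$ has density $f$.

ii) Each $h_i$ is tame in $(\theta,x)$. For each $\theta$, it is an increasing $C^1$ diffeomorphism of $\mathbb R$.

We call this a *tame transformation model*. The density of $X_i$ is
$$f_i(x\mid\theta)=\partial_xh_i(\theta,x)\,f(h_i(\theta,x)).$$
Examples include location-scale models, regressions with tame mean and scale functions, power transformations onto $\mathbb R$, and Tukey's $g$-and-$h$ transformations with $h>0$. No continuity in $\theta$ is required.

The observations $\mathbf x_k=(x_1,\dots,x_k)$ are fixed. Of the other $q=n-k\ge1$, there are $l$ that tend to $-\infty$ and $r$ that tend to $+\infty$. We put $\omega=\min_{i>k}|x_i|$.

Given a nonzero prior $\pi$, let $m(\mathbf x_n)$ and $m(\mathbf x_k)$ be the marginal densities of the full and reduced samples. We say that the outliers are *fully rejected* if $m(\mathbf x_k)<\infty$ and, as $\omega\to\infty$,

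a) $m(\mathbf x_n)\sim m(\mathbf x_k)\prod_{i>k}f(x_i)$,

b) $\pi(\cdot\mid\mathbf x_n)\to\pi(\cdot\mid\mathbf x_k)$ in total variation.

Both follow from
$$\int\Big|\prod_{i>k}\frac{f_i(x_i\mid\theta)}{f(x_i)}-1\Big|\prod_{i\le k}f_i(x_i\mid\theta)\,\pi(d\theta)\to0.\tag{4}$$
By Proposition 2 and symmetry, the integrand tends to 0 at every $\theta$.

One observation $x$ multiplies the posterior odds of $\theta'$ against $\theta$ by
$$\frac{f_i(x\mid\theta')}{f_i(x\mid\theta)}=R_h(z),\qquad h=h_i(\theta',\cdot)\circ h_i(\theta,\cdot)^{-1},\quad z=h_i(\theta,x).$$
Consider $x\to+\infty$, the other tail being symmetric. By F1, either $h(z)=z$ for large $z$, or $h(z)>z$ for large $z$ after exchanging $\theta$ and $\theta'$ if necessary.

In the second case, fix a large $z_0$ and let $z_j=h(z_{j-1})$, so that $z_j\to\infty$. Define
$$N_h(z)=\min\{j:z_j\ge z\},$$
the number of applications of $h$ needed to reach the outlier. Changing $z_0$ changes $N_h$ by a bounded amount.

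## 4 Resolution of conflicts

The first theorem determines how fast an outlier can be forgotten.

**Theorem 1.** *Let $h$ be tame with $h(z)>z$ for large $z$. Let $\tilde f$ be any probability density that is positive for large $z$. Then:*

a) *$1-R_h(z)\sim1/N_h(z)$ as $z\to\infty$;*

b) *$1-\tilde R_h(z)>1/N_h(z)$ for arbitrarily large values of $z$;*

c) *if $h$ has positive level and $\liminf\tilde R_h>0$, then $\log_p(z)\int_z^\infty\tilde f\to\infty$ for every $p$. If $h$ has positive level and $\tilde f$ is tame, then $\tilde R_h(z)\to0$.*

Result b) is a lower bound for every error density, including one tailored to the model. Result a) says that the single density $f$ attains it in all tame models, with the exact constant. Some cases follow, with $\mu>0$ and $\sigma,\nu>1$.

| $h(z)$ | $z+\mu$ | $\sigma z$ | $z^\nu$ | $e^z$ |
|---|---|---|---|---|
| $1-R_h(z)\sim$ | $\mu/z$ | $\log\sigma/\log z$ | $\log\nu/\log_2z$ | $1/A(z)$ |

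For a log-Pareto tail with exponent $\alpha>1$, the second entry is $\alpha$ times larger, and the last two do not tend to 0.

Result c) shows that something like the super-logarithm is needed. Student, log-Pareto-tailed normal and log-GEP densities are tame, as are those with finitely many iterated logarithms. Suppose one of them is used in a model that allows both the original and the logarithmic scale. Then one outlier sends the odds in favor of the logarithmic scale to infinity.

Some regularity of $h$ is also needed. For $h(z)=z+\frac12\sin z$, every positive density has $\tilde R_h(2\pi j)=3/2$ for all integers $j$.

The second theorem concerns the whole posterior.

**Theorem 2.** *Consider any tame transformation model, and let $y_1\le\dots\le y_q$ be the absolute values of the outliers.*

a) *Suppose that the prior has a density $\pi(\theta)$, and that $\pi(\theta)\prod_{i\le k}f_i(x_i\mid\theta)$ is bounded by a tame integrable function of $\theta$. Then a single outlier is fully rejected. More generally, there is an integer $M$ such that the $q$ outliers are fully rejected provided $y_{j+1}\ge\exp_M(y_j)$ for $1\le j<q$.*

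b) *If $\pi$ is tame and proper, the assumption in a) holds for Lebesgue-almost every $\mathbf x_k$.*

c) *There is a closed tame set $\Theta_0$ with empty interior, depending only on the model, with the following property. If $\pi$ is carried by a compact subset of $\Theta\setminus\Theta_0$ and $m(\mathbf x_k)<\infty$, then the outliers are fully rejected at arbitrary rates.*

Results a) and b) need no compactness, no moment condition and no majority of non-outliers. For a proper tame prior, the assumption in a) clearly also holds at every $\mathbf x_k$ with a bounded likelihood.

The separation in a) cannot be dropped, and $M$ must depend on the model. To see this, let $Z_1,Z_2$ have density $f$, and take $X_1=\mu+Z_1$ and $X_2=T(\mu+Z_2)$. Here $T$ is the identity or an iterate of $\sinh$, and $\mu$ has a Cauchy prior. Along $x_2=T(x_1)$, the posterior is proportional to $\pi(\mu)f(x_1-\mu)^2$. This function has mass of order $x_1^{-2}$ on $[x_1-1,x_1+1]$, but only $o(x_1^{-2})$ on any fixed compact set. The same happens for every positive error density with monotone tails.

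With a location-scale structure, outliers of comparable size can be rejected. Let $\theta=(\mu,\sigma,\lambda)$, with $\lambda$ in a compact tame set $\Lambda$, and let
$$h_i(\theta,x)=S_\lambda\big((g_\lambda(x)-\mu)/\sigma\big).$$
Here $g_\lambda$ and $S_\lambda$ are tame families of increasing $C^1$ diffeomorphisms of $\mathbb R$, and $g_\lambda(x)$ is jointly continuous. The prior is $\sigma^{-1}d\mu\,d\sigma\,\nu(d\lambda)$, where $\nu$ is a probability measure. Put
$$K(\lambda)=\sup_{z\in\mathbb R}\max\{R_{g_\lambda}(z),R_{S_\lambda}(z)\}.$$
By Proposition 2, $K(\lambda)$ is finite for each $\lambda$.

**Theorem 3.** *In this model the outliers are fully rejected if:*

i) *$\int K(\lambda)^{2n}\,\nu(d\lambda)<\infty$;*

ii) *$x_1,\dots,x_k$ are distinct and $k>\max(l,r)$;*

iii) *for some $c>0$ and all large $\omega$, $|g_\lambda(x_i)-g_\lambda(x_j)|\ge c$ for all $\lambda$ and all outliers $i\ne j$.*

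The majority rule in ii) is the one that Desgagné (2015) obtained with known shape. Condition i) is automatic when $\Lambda$ is finite, that is, when finitely many tame transformations compete. Some condition like iii) is needed, since two equal observations make the posterior improper.

## 5 Proofs

### 5.1 Preliminary lemmas

The idea behind Theorem 2 is that an integrable tame function is negligible compared with $f$ at infinity. To use this, we must control integrals over $\theta$ by tame functions.

In either structure of Definition 1, call a *horn* a set
$$\{y\in\mathbb R^j:\ y_1\ge c,\ \ y_{i+1}\ge\Gamma(y_i)\text{ for }i<j\},$$
where $\Gamma$ is definable, continuous and increasing on $[c,\infty)$, with $\Gamma(u)\ge u$. The intersection of two horns contains a horn.

**Lemma 1.**

i) *A definable subset of $\mathbb R^j$ with empty interior is disjoint from some horn.*

ii) *If $\tau:\mathbb R^j\to\mathbb R$ is definable, then $y_{j+1}>\tau(y_1,\dots,y_j)$ on some horn in $\mathbb R^{j+1}$.*

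*Proof.* Part i) is clear for $j=1$. Assume it for $j$, and choose a horn $H$ on which $\tau$ is continuous. The set $H\cap\{y_j\le u\}$ is compact, so the maximum of $\tau$ on it is a finite definable function of $u$, for large $u$. Enlarging $\Gamma$ beyond this function, and increasing $c$, proves ii).

Now let $E\subset\mathbb R^{j+1}$ have empty interior. The points of $\mathbb R^j$ over which $E$ has an infinite fiber form a set with empty interior, which some horn avoids. Over the other points, let $\tau$ be the largest element of the fiber, or 0 if the fiber is empty. Then ii) gives i) for $j+1$. □

The next lemma is a tool. Its proof is a version, with parameters, of asymptotic integration in Hardy fields (Rosenlicht, 1983). Much more is known for subanalytic integrands (Cluckers and Miller, 2011).

**Lemma 2.** *If $G(x,t)$ is tame with values in $[0,\infty]$, where $x$ and $t$ are vectors, then there is a tame $\hat G$ with $\int G(x,t)\,dt\asymp\hat G(x)$, uniformly in $x$.*

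*Proof.* By Tonelli's theorem we may take $t\in\mathbb R$. We freely discard tame sets with finite fibers over $x$. The sets $\{G=0\}$ and $\{G=\infty\}$ contribute 0 or $\infty$ in a tame way. It remains to integrate over $U_0=\{0<G<\infty\}$.

Put $D=G^{-1}\partial_t$ and define
$$\phi_0=t,\qquad\psi_j=D\phi_j,\qquad\phi_{j+1}=\psi_j/D\psi_j\quad\text{where }D\psi_j\ne0.$$
Fix $\eta\in(0,1)$. Suppose that $\psi_j$ is defined and nonzero on $U_j$, as is true for $j=0$. Split $U_j$ into five pieces:

1. $D\psi_j=0$;
2. $|\psi_{j+1}|\ge2$;
3. $\eta\le|\psi_{j+1}|<2$;
4. $|\psi_{j+1}|<\eta$ and $\big|\psi_{j+1}\log|\psi_j|\big|\le1/2$;
5. the remainder, which is $U_{j+1}$.

*Integration over the first four pieces.* Each fiber consists of boundedly many open intervals with tame endpoints, on which the functions above are continuously differentiable. On such an interval, $D$ is differentiation with respect to an antiderivative of $G$.

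For a compact subinterval $J$, put $|J|=\int_JG\,dt$, and let $[\Phi]$ be the absolute increment of a function $\Phi$ on $J$. It suffices to find a tame quantity comparable to $|J|$, since we can then take the supremum over $J$.

In piece 1, $|J|=[\phi_j]/|\psi_j|$. In piece 3, $|J|\asymp[\phi_{j+1}]$. In piece 4,
$$D(\phi_{j+1}\log|\psi_j|)=1+\psi_{j+1}\log|\psi_j|\in[1/2,3/2],$$
so $|J|\asymp[\phi_{j+1}\log|\psi_j|]$.

In piece 2, $|\phi_{j+1}|$ is positive and monotone, with slope at least 2 in absolute value. Let $u\in[0,|J|]$ be the $G$-length measured from the endpoint where $|\phi_{j+1}|$ is smaller. Then
$$\big|D\log|\psi_j|\big|=1/|\phi_{j+1}|\le1/(2u).$$
If $P$ is the value of $|\psi_j|$ at the other endpoint, it follows that
$$P(u/|J|)^{1/2}\le|\psi_j|\le P(u/|J|)^{-1/2}.$$
Integrating in $u$ gives $|J|\asymp[\phi_j]/P$.

*Termination.* Let $u_1,\dots,u_B$ be all the subterms of the terms that represent $G$ in F3. Put $\iota(v)=1/v$ for $v>0$ and $\iota(v)=0$ otherwise. Consider the ring generated by the $u_i$, the $\iota(u_i)$, and all restricted analytic functions of tuples of the $u_i$. By the chain rule and induction on terms, it is stable under $\partial_t$, up to sets with finite fibers.

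So, on finitely many pieces, any given finite number of $t$-derivatives of $G$ are subanalytic functions of $(u_1,\dots,u_B)$. The same is then true of the $\psi_j$. Take $N=B+1$. On $U_N$, the vector
$$y=(1/|\psi_N|,\dots,1/|\psi_1|)$$
lies in a subanalytic set of dimension at most $B<N$, and this set does not depend on $\eta$. By Lemma 1 and F2, the set misses a horn whose function $\Gamma$ grows at most polynomially.

However, the definition of $U_N$ gives $y_1>1/\eta$ and $y_{i+1}>e^{y_i/2}$. For small $\eta$, this places $y$ in the horn. Hence $U_N$ is empty, up to discarded sets. □

**Lemma 3.**

i) *Let $w\ge0$ be tame and integrable, and let $V$ be tame and real-valued. Then $\int_{|V|>t}w=O(1/\log_pt)$ for some $p$. For all large $M$, every positive power of $\ell_M(|V|)$ is integrable with respect to $w$.*

ii) *If $G\ge0$ is tame and integrable on $\mathbb R^j$, there is a horn in which $G(y)/\prod_if(y_i)\to0$ as $y_1\to\infty$.*

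*Proof.* For i), Lemma 2 makes the integral comparable to a tame function $U(t)\to0$. Unless $U$ eventually vanishes, F4 applied to $1/U$ gives the bound. It follows that $\int_{\ell_{p+1}(|V|)>u}w=O(e^{-u})$, which gives the moments.

For ii), write $y=(y',t)$. By Lemma 2 there are tame functions
$$U(y',t)\asymp\int_t^\infty G(y',u)\,du,\qquad\hat G(y')\asymp\int G(y',u)\,du.$$
Fix $y'$ with $\hat G(y')<\infty$, and suppose that $G(y',\cdot)$ does not eventually vanish. Then $h(t)=\hat G(y')/U(y',t)$ tends to infinity. By l'Hôpital's rule, $G/(-\partial_tU)$ has a limit in $[1/C,C]$, with $C$ independent of $y'$. Therefore, beyond a tame threshold,
$$G(y',t)\le2C\,\hat G(y')\frac{h'(t)}{h(t)^2}=2C\,\hat G(y')\,f(t)\,\frac{R_h(t)}{h(t)^2f(h(t))}.$$
Now $z^2f(z)\to\infty$, and Proposition 2 applies to the tame family $h$. We obtain $G(y',t)=o(f(t))$, and also
$$G(y',t)\le C'\hat G(y')f(t)\quad\text{for }t\ge\tau(y'),$$
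with $\tau$ tame. Both statements are trivial if $G(y',\cdot)$ eventually vanishes.

The first statement settles $j=1$. For $j>1$, apply the induction hypothesis to $\hat G$, and combine the second statement with Lemma 1 ii). □

### 5.2 Proof of Theorem 1

*Result a).* We use the notation of Proposition 2. Since $h(z)>z$, the level satisfies $s\ge0$.

Suppose $s\ge1$. Then $A(z_{j+1})-A(z_j)\to s$, so $N_h(z)\sim A(z)/s$. Since $A(z)\le p'+2+t$, both $\varepsilon$ and $\varepsilon'$ are $o(1/A(z))$. Also $-Q'(u)/Q(u)\sim1/u$. So (3) gives $1-R_h(z)\sim s/A(z)$, as required.

Suppose $s=0$. Then $\varepsilon>0$ and $\varepsilon'<0$ for large $t$. Put $\kappa=-\varepsilon/\varepsilon'$. Since $-\log\varepsilon\ge t$ eventually, the limit of $1/\kappa=(-\log\varepsilon)'$ is at least 1. Thus $\kappa$ has a finite limit, and $\kappa'\to0$ by tameness. In particular $\varepsilon/t=o(|\varepsilon'|)$, and (3) gives
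$$1-R_h(z)\sim-\varepsilon'(t)=1/B(t),\qquad\text{where }B=\kappa/\varepsilon.$$
We have $B'=(1+\kappa')/\varepsilon\sim1/\varepsilon$. The points $t_j=\log_{p+2}z_j$ satisfy $t_{j+1}=t_j+\varepsilon(t_j)$. Because $\varepsilon'\to0$, we have $\varepsilon\sim\varepsilon(t_j)$ uniformly on $[t_j,t_{j+1}]$. Hence $B(t_{j+1})-B(t_j)\to1$. As $B$ is eventually increasing, $B(t)\sim N_h(z)$.

*Result b).* This is Raabe's argument. Let $P_j=\int_{z_{j-1}}^{z_j}\tilde f$, which is positive for large $j$. A change of variable gives
$$P_{j+1}=\int_{z_{j-1}}^{z_j}\tilde R_h\,\tilde f.\tag{5}$$
If b) failed, we would have $P_{j+1}\ge(1-1/j)P_j$ for all large $j$. Then $jP_{j+1}$ would be eventually non-decreasing, and $\sum P_j$ would diverge.

*Result c).* If $\liminf\tilde R_h>0$, then (5) gives $P_j\ge e^{-Cj}$ for large $j$. Since $N_h\sim A/s$, we get $\int_z^\infty\tilde f\ge e^{-CA(z)}$ for large $z$. Moreover $A(z)\le p+2+\log_{p+2}z$, so $e^{CA(z)}=o(\log_pz)$ for every $p$. This proves the first claim.

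If $\tilde f$ is tame, then $\tilde R_h$ has a limit in $[0,\infty]$. The first claim and Lemma 3 i) rule out a nonzero limit. □

### 5.3 Proof of Theorem 2

Proposition 2 applied to $\ell_M$, together with the boundedness of $f$, gives $f\le C_M\ell_M'$ on $\mathbb R$. Hence, for every $M$,
$$f_i(x\mid\theta)\le C_M\,\partial_x\ell_M(h_i(\theta,x)).\tag{6}$$

*Result a).* There are finitely many possible signs and orderings of the outliers, so we may fix one. For a left outlier, replace $h_i(\theta,x)$ by $-h_i(\theta,-x)$. After relabeling, the outliers are $y_1\le\dots\le y_q$, with transformations $h_1,\dots,h_q$. Put $R_j=f_j(y_j\mid\theta)/f(y_j)$.

Let $w$ be the tame integrable bound. By Proposition 2, there is a tame $\rho\ge0$ such that, for each $j$, $R_j\le2$ whenever $y_j\ge\rho(\theta)$. To prove (4), we show that
$$\int\Big|\prod_jR_j-1\Big|\,w\,d\theta\to0.$$
The part over $\{\rho\le y_1\}$ tends to 0 by dominated convergence. Also $\int_{\rho>y_1}w\to0$. With $y_{q+1}=\infty$, it remains to bound
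$$I_j=\int_{y_j<\rho\le y_{j+1}}w\prod_{i=1}^qR_i\,d\theta,\qquad1\le j\le q.$$
By (6), for any integer $M'$, we have $I_j\le C\,G_j(y_1,\dots,y_j)/\prod_{i\le j}f(y_i)$, where
$$G_j(y_1,\dots,y_j)=\int w(\theta)\prod_{i\le j}\Big[\partial_y\ell_{M'}(h_i(\theta,y_i))\,\mathbf 1\{0<y_i<\rho(\theta)\}\Big]\,d\theta.$$
Let $V(\theta)$ be the largest of the numbers $|h_i(\theta,0)|$ and $|h_i(\theta,\rho(\theta))|$. Integrating in the $y_i$ first gives
$$\int_{\mathbb R^j}G_j\le\int w\,\big(2\ell_{M'}(V)\big)^j\,d\theta.$$
By Lemma 3 i), this is finite when $M'$ is large.

By Lemma 2, $G_j$ is comparable to a tame function, which is therefore integrable. Lemma 3 ii) now gives $I_j\to0$ in a horn. By F4, the finitely many functions $\Gamma$ involved are eventually bounded by a single $\exp_M$. When $q=1$, the horn is a half-line, so no restriction remains.

*Result b).* Fix an integer $T\ge1$, and let $V(\theta)=\max_{i\le k}|h_i(\theta,\pm T)|$. By (6), the function to be bounded is at most a constant times the tame function
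$$w(\theta,\mathbf x_k)=\pi(\theta)\prod_{i\le k}\partial_x\ell_M(h_i(\theta,x_i)).$$
Its integral over $\Theta\times[-T,T]^k$ is at most $\int\pi\,(2\ell_M(V))^k$. This is finite for large $M$, by Lemma 3 i). So $w(\cdot,\mathbf x_k)$ is integrable for almost every $\mathbf x_k\in[-T,T]^k$. Now let $T$ run through the integers.

*Result c).* Take one function $\rho$ for all indices and both signs, and extend it by 0 outside $\Theta$. Let $\Theta_0$ be the closure of its set of discontinuities. Then $\rho$ is bounded on each compact subset of $\Theta\setminus\Theta_0$, and (4) follows by dominated convergence. □

### 5.4 Proof of Theorem 3

Put $v_i=g_\lambda(x_i)$, $\varphi(v)=\sigma^{-1}f((v-\mu)/\sigma)$ and $L(\sigma)=\log^2(e+\sigma)$. All constants below are independent of $\lambda$.

By compactness, $v_1,\dots,v_k$ are bounded and stay a positive distance apart. Each outlier $v_j$ tends to $\pm\infty$ uniformly in $\lambda$, because the open sets $\{\lambda:g_\lambda(x)>B\}$ increase to $\Lambda$ as $x\to\infty$, and similarly on the left. Note that $k\ge2$.

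The definition of $K$ gives $f_i(x_i\mid\theta)/f(x_i)\le K(\lambda)^2\varphi(v_i)/f(v_i)$. Therefore
$$H:=\frac1\sigma\prod_{i\le k}f_i(x_i\mid\theta)\prod_{j>k}\frac{f_j(x_j\mid\theta)}{f(x_j)}\le\frac{CK(\lambda)^{2n}}{\sigma}\prod_{i\le k}\varphi(v_i)\prod_{j>k}\frac{\varphi(v_j)}{f(v_j)}.$$

We use three bounds. The first two are
$$\varphi(v)\le\frac C{|v-\mu|},\qquad\frac1{f(v)}\le C|v|\log^2|v|\quad(|v|\ge2).\tag{7}$$
They follow from the boundedness of $zf(z)$ and from (1) and (2). The third is
$$\varphi(v)/f(v)\le CL(\sigma)\quad\text{if }|v|\ge2\text{ and }|v-\mu|\ge|v|/2.\tag{8}$$
To prove it, let $u=|v|/(2\sigma)$. By (2), $\varphi(v)\le Cf_*(\ell(u))/|v|$. Since $\ell(|v|)\le\ell(u)+\ell(2\sigma)$, applying (1) and then (2) gives (8).

Let $J=\{j>k:|v_j-\mu|<|v_j|/2\}$. We divide the parameter space according to whether $J$ is empty.

Firstly, consider the region where $J$ is empty. Each fixed $\theta$ eventually belongs to it. By (8), $H$ is bounded there by
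$$CK(\lambda)^{2n}L(\sigma)^q\,\sigma^{-1}\prod_{i\le k}\varphi(v_i).$$
This function is integrable, as we now check. For $\sigma>1$, we have $\int\prod_{i\le k}\varphi(v_i)\,d\mu\le C\sigma^{1-k}$. For $\sigma\le1$, all but at most one of $v_1,\dots,v_k$ are bounded away from $\mu$, so by (7),
$$\prod_{i\le k}\varphi(v_i)\le C\sum_{i<i'\le k}\varphi(v_i)\varphi(v_{i'}).$$
Taking the two standardized residuals as new variables gives
$$\iint\varphi(v_i)\varphi(v_{i'})\,\frac{d\mu\,d\sigma}\sigma=\frac1{2|v_i-v_{i'}|}.$$
Condition i) then takes care of $\lambda$. Hence $m(\mathbf x_k)<\infty$. By dominated convergence, $H\mathbf 1\{J=\emptyset\}$ converges in $L^1$ to $\sigma^{-1}\prod_{i\le k}f_i(x_i\mid\theta)$.

Secondly, consider the region where a given index $j$ belongs to $J$ and minimizes $|v_j-\mu|$ over $J$. Put $W=|v_j|$.

Every $v_i$ with $i\in J$ has the sign of $\mu$ and satisfies $|v_i|<3W$. So $|J|\le\max(l,r)\le k-1$. By condition iii), $|v_i-\mu|\ge c/2$ for $i\in J\setminus\{j\}$. Thus (7) and (8) give
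$$\prod_{i>k}\frac{\varphi(v_i)}{f(v_i)}\le C\varphi(v_j)\,(W\log^2W)^{k-1}L(\sigma)^q.$$
For $i\le k$ and large $\omega$, we have $|v_i-\mu|\ge W/4$, so $\varphi(v_i)\le C\sigma^{-1}f_*(W/(4\sigma))$.

Integrate $\varphi(v_j)$ over $\mu$, and substitute $u=W/(4\sigma)$. At fixed $\lambda$, the integral of $H$ over this region is at most
$$CK(\lambda)^{2n}(W\log^2W)^{k-1}W^{-k}\int_0^\infty u^{k-1}f_*(u)^kL\big(W/(4u)\big)^q\,du.$$
Now $uf_*(u)$ is bounded, and $L(W/(4u))\le C\log^2(W)\,L(1/u)$. So the last expression is at most $CK(\lambda)^{2n}W^{-1}\log^{2n}W$. Its integral with respect to $\nu$ tends to 0. Summing over $j$ proves (4). □

## 6 A five-parameter family

We combine the transformation of Yeo and Johnson (2000) with the sinh-arcsinh transformation of Jones and Pewsey (2009). Let $\lambda=(\beta,\delta,\epsilon)$, where $\beta\in[0,2]$ and $(\delta,\epsilon)$ lies in a compact rectangle in $(0,\infty)\times\mathbb R$. Put
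$$g_\beta(x)=\frac{(1+x)^\beta-1}{\beta}\quad(x\ge0),\qquad g_\beta(x)=-g_{2-\beta}(-x)\quad(x<0),$$
with $g_0(x)=\log(1+x)$ for $x\ge0$. Put
$$S_\lambda(z)=\sinh(\delta\operatorname{arcsinh}z-\epsilon).$$

**Corollary 1.** *Let the prior be as in Theorem 3. Suppose that the marginal prior of $\beta$ is the sum of a bounded density and finitely many atoms, which may include 0 and 2. Suppose that the non-outliers are distinct, that $k>\max(l,r)$, and that the ratio of any two outliers of the same sign stays away from 1. Then the outliers are fully rejected for $(\mu,\sigma,\beta,\delta,\epsilon)$.*

*Proof.* Since $g_\beta'\ge\ell'$, condition iii) holds. It remains to check condition i).

By Proposition 2, $\cosh(u)f(\sinh u)\asymp f_*(u)$. So, with $u=\operatorname{arcsinh}z$,
$$R_{S_\lambda}(z)\asymp f_*(\delta u-\epsilon)/f_*(u)\le Cf_*(\delta_{\min}u)/f_*(u)\le C,$$
by (1) and Proposition 2.

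Next let $x\ge0$ and $0<\beta\le2$. Put $\xi=\ell(x)$, $g=g_\beta(x)$ and $\zeta=\ell(g)$. Using (2) twice,
$$R_{g_\beta}(x)\asymp\frac{d\zeta}{d\xi}\cdot\frac{1+\xi}{1+\zeta}\cdot\frac{f_*(\ell(\zeta))}{f_*(\ell(\xi))}.$$
Since $g\ge\xi$, we have
$$\frac{d\zeta}{d\xi}=\frac{1+\beta g}{1+g}\le\beta+\frac1{1+\xi}.$$
Also $\beta\xi=\log(1+\beta g)\le\zeta+\log2$, so $\beta(1+\xi)\le3(1+\zeta)$. The product of the first two factors is therefore at most 4. Furthermore $\ell(\xi)\le\ell(\zeta)+\log(3/\beta)$, so by (1) the third factor is at most $C(1+\log(3/\beta))^2$.

By symmetry, for $0<\beta<2$,
$$K(\lambda)\le C\log^2\Big(e+\frac1{\beta(2-\beta)}\Big).$$
Every power of this bound is integrable on $(0,2)$. At $\beta=0$ and $\beta=2$, $K$ is bounded by Proposition 2. □

The corollary applies in particular to outliers $x_i=a_i+b_it$ with distinct nonzero $b_i$, as $t\to\infty$. With log-Pareto tails of exponent $\alpha>1$, by contrast, a single large positive outlier multiplies the odds of $\beta'>0$ against $\beta>0$ by a factor tending to $(\beta/\beta')^{\alpha-1}$. It sends the odds of $\beta=0$ against any $\beta>0$ to infinity.

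## 7 Conclusion

For tame transformation models, the passage to ever heavier tails can be completed once and for all. One density with super-logarithmic tails removes the effect of an outlier on the odds between any two parameter values. The remaining effect is asymptotically the reciprocal of the number of steps needed to reach the outlier, and no proper density does better. The posterior converges in total variation under the conditions of Theorems 2 and 3.

Theorem 1 also sets a practical limit. Between transformations of different levels, such as the identity and the logarithm, the best possible rate is of order $1/A(z)$. On data of any realistic size this is far from zero, and no other choice of error density improves the rate.

## 8 References

ANDRADE, J.A.A. and O'HAGAN, A. (2011) Bayesian robustness modelling of location and scale parameters, *Scandinavian Journal of Statistics*, **38**, 691-711.

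CLUCKERS, R. and MILLER, D.J. (2011) Stability under integration of sums of products of real globally subanalytic functions and their logarithms, *Duke Mathematical Journal*, **156**, 311-348.

DAWID, A.P. (1973) Posterior expectations for large observations, *Biometrika*, **60**, 664-667.

DESGAGNÉ, A. (ms.) Full robustness to outliers in a Bayesian location-scale model, manuscript, Université du Québec à Montréal.

DESGAGNÉ, A. (2013) Full robustness in Bayesian modelling of a scale parameter, *Bayesian Analysis*, **8**, 187-220.

DESGAGNÉ, A. (2015) Robustness to outliers in location-scale parameter model using log-regularly varying distributions, *The Annals of Statistics*, **43**, 1568-1595.

GAGNON, P., DESGAGNÉ, A. and BÉDARD, M. (2020) A new Bayesian approach to robustness against outliers in linear regression, *Bayesian Analysis*, **15**, 389-414.

HAMURA, Y., IRIE, K. and SUGASAWA, S. (2020) Shrinkage with robustness: log-adjusted priors for sparse signals, arXiv:2001.08465.

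HAMURA, Y., IRIE, K. and SUGASAWA, S. (2022) Log-regularly varying scale mixture of normals for robust regression, *Computational Statistics & Data Analysis*, **173**, 107517.

HAMURA, Y., IRIE, K. and SUGASAWA, S. (2023) Posterior robustness with milder conditions: contamination models revisited, arXiv:2303.00281.

HAMURA, Y., ONIZUKA, T., HASHIMOTO, S. and SUGASAWA, S. (2025) Robust Bayesian inference for censored survival models, arXiv:2504.11147.

JONES, M.C. and PEWSEY, A. (2009) Sinh-arcsinh distributions, *Biometrika*, **96**, 761-780.

KNOPP, K. (1951) *Theory and Application of Infinite Series*, London: Blackie.

MARKER, D. and MILLER, C. (1997) Levelled o-minimal structures, *Revista Matemática de la Universidad Complutense de Madrid*, **10** (supplement), 241-249.

O'HAGAN, A. (1979) On outlier rejection phenomena in Bayes inference, *Journal of the Royal Statistical Society*, Ser. B, **41**, 358-367.

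RISSANEN, J. (1983) A universal prior for integers and estimation by minimum description length, *The Annals of Statistics*, **11**, 416-431.

ROSENLICHT, M. (1983) The rank of a Hardy field, *Transactions of the American Mathematical Society*, **280**, 659-671.

ROSENLICHT, M. (1987) Growth properties of functions in Hardy fields, *Transactions of the American Mathematical Society*, **299**, 261-272.

TSUBOI, T. (1984) $\Gamma_1$-structures avec une seule feuille, *Astérisque*, **116**, 222-234.

VAN DEN DRIES, L. (1986) A generalization of the Tarski-Seidenberg theorem, and some nondefinability results, *Bulletin of the American Mathematical Society*, **15**, 189-193.

VAN DEN DRIES, L. (1998) *Tame Topology and O-minimal Structures*, Cambridge: Cambridge University Press.

VAN DEN DRIES, L., MACINTYRE, A. and MARKER, D. (1994) The elementary theory of restricted analytic fields with exponentiation, *Annals of Mathematics*, **140**, 183-205.

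VAN DEN DRIES, L. and MILLER, C. (1994) On the real exponential field with restricted analytic functions, *Israel Journal of Mathematics*, **85**, 19-56.

YEO, I.-K. and JOHNSON, R.A. (2000) A new family of power transformations to improve normality or symmetry, *Biometrika*, **87**, 954-959.
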